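\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Vine Copula Stability\\ for Dynamic Portfolio Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Gelissen and Yuan (2026) bound the Hellinger and total-variation distances between two simplified vine laws by the errors in their pair-copula parameters, and deduce stability of a dynamic CRRA--CVaR investment problem. Their proof differentiates a smoothly truncated square-root density along a path of intermediate vines. We prove the same theorem, with its edgewise error budget and all its constants, without intermediate vines or a smooth truncation. One induction shows that the log-likelihood ratio is small whenever the conditional uniforms of \emph{either} model stay away from the boundary, and a union bound under each model finishes the argument. Under the same assumptions, the method also improves the Hellinger rate for parameter tolerance $\eps$ in dimension $d$ from $\eps^{1/(2d-1)}$ to $\eps^{1/(2d-2)}$, and replaces a constant exponential in $d$ by a linear one. We derive the resulting bounds on portfolio values and policy performance in full.
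\end{abstract}

\section{Introduction}
\label{sec:introduction}

A portfolio policy trained on simulated returns is optimised for the simulator but trades in the market. Its performance therefore depends on how estimation errors affect the joint return law. When the simulator is a vine copula, these errors interact. Each pair copula contributes a factor to the density and also produces the arguments of later factors. An error in an early tree is thus passed on to the later ones, and it can be greatly amplified when an argument is close to zero or one.

In this paper, we give a short proof of the theorem of \citet[Theorem~3.4]{GY} that quantifies this effect. The difficulty is that each of the two vines computes its own arguments. Each therefore has its own region in which these arguments avoid the boundary, and at the outset that region is known to be likely only under its own law. Gelissen and Yuan deal with this by deforming one vine into the other while carrying along a smooth cutoff of the region.

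We use instead the event that the log-likelihood ratio is large in absolute value. This event does not change when the two models are exchanged. Once it is shown to miss the interior region of one model, it misses that of the other by symmetry. It is then unlikely under both laws, which is all that a Hellinger bound requires.

\subsection{Related work}

The closest work is \citet{GY}, whose proof is the only earlier one we know. The model, the error recursion and the statement of Theorem~\ref{thm:main} are theirs, as is the use of a union bound over conditional uniforms. We also follow them in summing the recursion and in passing from one-period laws to investment values. Our contribution is the comparison of the two vine densities.

Vines and their recursive evaluation go back to \citet{Joe}, \citet{BC01,BC02} and \citet{Aas}. \citet{NC} compare estimated and true conditional uniforms tree by tree on interior squares, and obtain pointwise convergence rates for nonparametric vine estimators. Our induction is a deterministic comparison of the same kind, with constants explicit enough to be integrated. \citet{GN} study stepwise parameter estimation in high-dimensional vines, which addresses the size of the parameter errors that we take as given.

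The remaining tools are standard. A tail bound on the log-likelihood ratio under both laws is known in differential privacy as pointwise indistinguishability \citep{KS}. Comparing Hellinger distance with a truncated log-likelihood ratio is a classical device of asymptotic statistics \citep{LeCam}. For conditional value-at-risk (CVaR), we use the threshold formula of \citet{RU} and the familiar expression as an integral of a distorted distribution function \citep{FS}.

\subsection{Results and contributions}

Lemma~\ref{lem:tail} gives the tail bound for the log-likelihood ratio, and Theorem~\ref{thm:main} deduces Theorem~3.4 of \citet{GY} in full. Corollary~\ref{cor:rate} sharpens its uniform rate. Theorem~\ref{thm:value} and Corollary~\ref{cor:transfer} then recover their investment results, namely their Theorems~3.6 and~3.9 and Corollary~3.10. No result of that paper is used in our proofs. The contributions are the following.
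\begin{itemize}
\item We compare the two vines directly. The original proof interpolates the parameters, differentiates all conditional uniforms along the path, multiplies the square-root density by $d^2-2$ smooth cutoffs, differentiates the product and integrates the result in $L^2$. We replace these steps by the mean value theorem on a single edge, the symmetry above and one scalar inequality.
\item Using the same tail bound at several thresholds improves the Hellinger estimate from $\frac12 8^dA^{d-1}\eps^{1/(2d-1)}$ to $4d\sqrt A\,\eps^{1/(2d-2)}$, where $A$ is the constant in the local derivative condition. The investment bounds inherit this improvement.
\end{itemize}

\paragraph{Organisation of the paper.}
Section~\ref{sec:formulation} sets out the market and the vine models. Section~\ref{sec:stability} states the stability results, and Section~\ref{sec:conclusion} closes with an open question. All proofs are in the Appendix.

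\section{Problem formulation}
\label{sec:formulation}

We work in the setting of \citet{GY} and keep most of their notation. The comparison of vine laws uses only Section~\ref{subsec:vine}.

\subsection{Market dynamics and admissible policies}

There are $d\ge2$ risky assets, traded at dates $t=0,\dots,T-1$, with discounted gross returns $G_{t+1}$ in a Borel set $\mathcal G\subset(0,\infty)^d$. Given the history $H_t=(H_0,G_1,\dots,G_t)$, the next return has law $q_t(\cdot\mid H_t)$ in the true market and $\widehat q_t(\cdot\mid H_t)$ in the fitted model. These measurable kernels define path laws $\mathbb P$ and $\widehat{\mathbb P}$, with expectations $\mathbb E$ and $\widehat{\mathbb E}$.

A state $s=(H,X,b)$ consists of the history, normalised wealth and pretrade weights. For an allocation $a$, a return $g$ and a continuous trading cost $\kappa_t\ge0$, the growth factor and the next state are
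\begin{align*}
K_t(s,a,g)&=1+a^\top(g-\mathbf 1)-\kappa_t(b,a),\\
\Phi_t(s,a,g)&=\Bigl((H,g),\ XK_t(s,a,g),\ \frac{a\odot g}{K_t(s,a,g)}\Bigr),
\end{align*}
where $\odot$ is the componentwise product. The initial state $s_0=(H_0,1,b_0)$ is fixed. Each reachable state $s$ has a nonempty set $\mathcal A_t(s)$ of feasible allocations. An admissible policy $\pi$ is a sequence of Borel maps with $\pi_t(s)\in\mathcal A_t(s)$.

\begin{assumption}
\label{ass:market}
There are constants $0<\underline k\le B<\infty$ such that, for every date, reachable state $s=(H,X,b)$ and $a\in\mathcal A_t(s)$, the function $K_t(s,a,\cdot)$ is at least $\underline k$ on $\mathcal G$ and has mean at most $B$ under both $q_t(\cdot\mid H)$ and $\widehat q_t(\cdot\mid H)$.
\end{assumption}

\citet{GY} impose further continuity and compactness conditions on the market, which we do not need.

\subsection{Conditional vine models}
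\label{subsec:vine}

Fix a regular vine on $d$ variables, with edge set $\mathcal E=\mathcal E_1\cup\dots\cup\mathcal E_{d-1}$. Tree $k$ has $d-k$ edges $e=(i,j;D)$, each with $|D|=k-1$ and each determined by the set $D\cup\{i,j\}$. Edge $e$ carries a family of bivariate copula densities $c_e(\cdot,\cdot;\theta_e)$, $\theta_e\in\Theta_e\subset\mathbb R^{p_e}$, with conditional transforms
\[
h_e^{\rightarrow}(v\mid w;\theta_e)=\int_0^v c_e(z,w;\theta_e)\,dz,
\qquad
h_e^{\leftarrow}(v\mid w;\theta_e)=\int_0^v c_e(w,z;\theta_e)\,dz.
\]
At $u\in(0,1)^d$, the simplified vine density is
\begin{equation}
c(u;\theta)=\prod_{e=(i,j;D)\in\mathcal E}c_e(u_{i\mid D},u_{j\mid D};\theta_e).
\label{eq:vine}
\end{equation}
We call the $d(d-1)$ arguments in this product, counted with repetition, the \emph{inputs}. The inputs of the first tree are $u_{i\mid\varnothing}=u_i$. Every input of tree $k+1$ is one of the two outputs
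\begin{equation}
u_{i\mid D\cup\{j\}}=h_e^{\rightarrow}(u_{i\mid D}\mid u_{j\mid D};\theta_e),
\qquad
u_{j\mid D\cup\{i\}}=h_e^{\leftarrow}(u_{j\mid D}\mid u_{i\mid D};\theta_e)
\label{eq:outputs}
\end{equation}
of an edge $e=(i,j;D)$ of tree $k$.

We use the defining property of this construction \citep{BC01,BC02,Czado}. Equation~\eqref{eq:vine} is a copula density, and if $\xi$ has this density, then each input $u_{i\mid D}$ is a version of the conditional distribution function $\Pr(\xi_i\le u_i\mid \xi_D=u_D)$. By the probability integral transform, \emph{each input of a vine is uniform on $(0,1)$ under that vine's own law}.

The fitted kernel has marginal distribution functions $\widehat F_i$, marginal densities $\widehat f_i$ and copula density $\widehat c=c(\cdot;\widehat\theta)$. An auxiliary kernel $q_t^\circ$ has the same margins and copula density $c^\circ=c(\cdot;\theta^\circ)$. Thus
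\begin{equation}
q_t^\circ(g\mid H)=c^\circ(u)\prod_{i=1}^d\widehat f_i(g_i),
\qquad
\widehat q_t(g\mid H)=\widehat c(u)\prod_{i=1}^d\widehat f_i(g_i),
\qquad u_i=\widehat F_i(g_i).
\label{eq:kernels}
\end{equation}
The margins and both parameter vectors may depend measurably on $(t,H)$. We write $u^\circ_{i\mid D}$ and $\widehat u_{i\mid D}$ for the inputs that the two models compute from the same point $u$. The true kernel $q_t$ need not be a vine law.

\subsection{The CRRA--CVaR objective}

Fix $\alpha\in(0,1)$ and put $p=1-\alpha$. The risk charge is the CVaR of the one-period loss $1-K_t$,
\begin{equation}
\mathcal C_t(s,a)=\min_{v\in\mathbb R}\Bigl\{v+\frac1p\int\bigl(1-K_t(s,a,g)-v\bigr)_+\,q_t(dg\mid H)\Bigr\}.
\label{eq:cvar}
\end{equation}
The investor has constant relative risk aversion (CRRA) $\gamma>0$, so $U(X)=X^{1-\gamma}/(1-\gamma)$, or $U(X)=\log X$ when $\gamma=1$. For a penalty weight $\lambda>0$, summing the utility increments and risk charges gives the policy value
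\begin{equation}
J(\pi)=\mathbb E\,U(X_T^\pi)-U(1)-\lambda\sum_{t<T}\mathbb E\,\mathcal C_t\bigl(s_t,\pi_t(s_t)\bigr).
\label{eq:objective}
\end{equation}
The same formulas with $\widehat q_t$ and $\widehat{\mathbb E}$ define $\widehat{\mathcal C}_t$ and $\widehat J$.

\section{Stability under dependence misspecification}
\label{sec:stability}

We first compare the auxiliary and fitted laws over one period, and then turn to investment values. For laws $P,Q$ with densities $\rho,\sigma$, we write
\[
h(P,Q)^2=\int(\sqrt\rho-\sqrt\sigma)^2,\qquad \|P-Q\|_\TV=\frac12\int|\rho-\sigma|.
\]
These distances satisfy the standard inequalities \citep[Section~2.4]{Tsybakov}
\begin{equation}
\|P-Q\|_\TV\le h(P,Q)\le\sqrt{\KL(P\Vert Q)},
\qquad
\|P-Q\|_\TV\le\sqrt{\KL(P\Vert Q)/2}.
\label{eq:standard}
\end{equation}

\subsection{From pair-copula errors to the joint return law}

Let $\eps_e=\|\theta_e^\circ-\widehat\theta_e\|_2$ and $\mathcal F_e=\{\log c_e,h_e^{\rightarrow},h_e^{\leftarrow}\}$. For $0<\tau<1/4$, put
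\[
L_e(\tau)=\sup_{\substack{\theta_e\in\Theta_e\\ v,w\in[\tau,1-\tau]}}\ \max_{f\in\mathcal F_e}\ \max\bigl\{\|\nabla_{\theta_e}f\|_2,\ |\partial_vf|,\ |\partial_wf|\bigr\}.
\]

\begin{assumption}
\label{ass:regular}
The following conditions hold on every edge $e$.
\begin{enumerate}
\item The set $\Theta_e$ is compact and convex. Each density $c_e(\cdot,\cdot;\theta_e)$ is positive on $(0,1)^2$, and integrates to one in either argument for every value of the other.
\item Each $f\in\mathcal F_e$ is continuously differentiable in $(v,w)\in(0,1)^2$ and along segments of $\Theta_e$.
\item For a constant $A\ge1$ common to all edges, $L_e(\tau)\le A/\tau$ whenever $0<\tau<1/4$.
\end{enumerate}
\end{assumption}

\begin{assumption}
\label{ass:budget}
There are constants $\eps\in[0,1]$ and $\zeta\ge0$ such that, at every date and history, $\max_e\eps_e\le\eps$ and $\KL\bigl(q_t(\cdot\mid H)\Vert q_t^\circ(\cdot\mid H)\bigr)\le\zeta^2/2$.
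\end{assumption}

We next recall the error budget of \citet{GY}. Fix $(t,H)$ and $0<\tau<1/4$. Starting from $r_{i\mid\varnothing}=0$, define for each edge $e=(i,j;D)$
\begin{equation}
r_e=L_e(\tau)\bigl[\eps_e+r_{i\mid D}+r_{j\mid D}\bigr],
\qquad
r_{i\mid D\cup\{j\}}=r_{j\mid D\cup\{i\}}=r_e.
\label{eq:recursion}
\end{equation}
Let $S(\tau)=\sum_{e\in\mathcal E}r_e$. After combining the equal contributions of the two outputs of each edge, their budget reads
\begin{equation}
\Delta_t(H;\tau)=S(\tau)+\frac8\tau\sum_{k=1}^{d-2}\sum_{e\in\mathcal E_k}r_e,
\qquad
\Delta_t(H)=\inf_{0<\tau<1/4}\bigl\{\Delta_t(H;\tau)+8d\sqrt\tau\bigr\}.
\label{eq:budget}
\end{equation}

Our argument rests on the following estimate. Let $\mu^\circ$ and $\widehat\mu$ be the laws on $(0,1)^d$ with densities $c^\circ$ and $\widehat c$, and let $Z=\log(c^\circ/\widehat c)$.

\begin{lemma}
\label{lem:tail}
Let Assumption~\ref{ass:regular} hold and let $0<\tau<1/4$. If $r_e\le\tau$ for every edge of the first $d-2$ trees, then
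\[
\mu^\circ\bigl(|Z|>S(\tau)\bigr)\le4d^2\tau
\qquad\text{and}\qquad
\widehat\mu\bigl(|Z|>S(\tau)\bigr)\le4d^2\tau.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:vine}.
\end{proof}

\begin{theorem}[Gelissen and Yuan]
\label{thm:main}
Under Assumption~\ref{ass:regular}, for all dates and histories,
\begin{equation}
\begin{aligned}
h\bigl(q_t^\circ(\cdot\mid H),\widehat q_t(\cdot\mid H)\bigr)&\le\frac{\Delta_t(H)}2,\\
\|q_t^\circ(\cdot\mid H)-\widehat q_t(\cdot\mid H)\|_\TV&\le\min\Bigl\{1,\frac{\Delta_t(H)}2\Bigr\}.
\end{aligned}
\label{eq:main}
\end{equation}
With Assumption~\ref{ass:budget} in addition, and $C_d=8^dA^{d-1}$,
\begin{equation}
\Delta_t(H;\tau)\le7(2A)^{d-1}\eps\,\tau^{-(d-1)}\quad(0<\tau<1/4),
\qquad
\Delta_t(H)\le C_d\,\eps^{1/(2d-1)}.
\label{eq:uniform}
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:vine}.
\end{proof}

In the original proof, the double sum in Equation~\eqref{eq:budget} pays for the derivatives of the cutoffs. Here its only role is to make the bound trivial when the hypothesis of Lemma~\ref{lem:tail} fails. The theorem uses the lemma at a single value of $\tau$. Letting $\tau$ vary gives a better rate.

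\begin{corollary}
\label{cor:rate}
Under Assumptions~\ref{ass:regular} and~\ref{ass:budget}, for all dates and histories,
\[
h\bigl(q_t^\circ(\cdot\mid H),\widehat q_t(\cdot\mid H)\bigr)\le4d\sqrt A\,\eps^{1/(2d-2)}.
\]
\end{corollary}

\begin{proof}
See Appendix~\ref{app:vine}.
\end{proof}

\subsection{Stability of portfolio values}

Let $\Pi$ be a nonempty class of admissible policies such that
\begin{equation}
\sup_{\pi\in\Pi}\max\bigl\{\mathbb E|U(X_T^\pi)|^2,\ \widehat{\mathbb E}|U(X_T^\pi)|^2\bigr\}\le M_T<\infty.
\label{eq:moment}
\end{equation}
Write $V^\Pi=\sup_\Pi J$ and $\widehat V^\Pi=\sup_\Pi\widehat J$, and set
\[
\mathcal K_T=\sqrt{2TM_T}+\lambda(B-\underline k)\Bigl(\frac{T^{3/2}}3+\frac T{2\alpha p}\Bigr).
\]

\begin{theorem}
\label{thm:value}
Let Assumptions~\ref{ass:market}, \ref{ass:regular} and~\ref{ass:budget} and Equation~\eqref{eq:moment} hold. Then, both for $\delta=C_d\,\eps^{1/(2d-1)}$ and for $\delta=8d\sqrt A\,\eps^{1/(2d-2)}$,
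\[
|V^\Pi-\widehat V^\Pi|\le\sup_{\pi\in\Pi}|J(\pi)-\widehat J(\pi)|\le\mathcal K_T(\zeta+\delta).
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:value}.
\end{proof}

The first choice of $\delta$ gives Theorem~3.6 of \citet{GY}, and the second is never larger. For their seven-asset panel, the two values are $8^7A^6\eps^{1/13}$ and $56\sqrt A\,\eps^{1/12}$.

\subsection{Performance of fitted-model policies}

Since Theorem~\ref{thm:value} is uniform over $\Pi$, it applies to a policy chosen by optimising in the fitted model.

\begin{corollary}
\label{cor:transfer}
In the setting of Theorem~\ref{thm:value}, let $\widehat\pi\in\Pi$ satisfy $\widehat V^\Pi-\widehat J(\widehat\pi)\le\eta$. Then
\[
0\le V^\Pi-J(\widehat\pi)\le2\mathcal K_T(\zeta+\delta)+\eta.
\]
One may take $\eta=2E_{\rm sim}+\eta_{\rm opt}$ whenever a simulated criterion $J_{\rm sim}$ satisfies $\sup_\Pi|J_{\rm sim}-\widehat J|\le E_{\rm sim}$ and $\sup_\Pi J_{\rm sim}-J_{\rm sim}(\widehat\pi)\le\eta_{\rm opt}$.
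\end{corollary}

\begin{proof}
See Appendix~\ref{app:value}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

In this paper, we derive the vine stability theorem of \citet{GY} from a tail bound on the log-likelihood ratio. The tail event is the same for both models, so its probability under each law can be estimated using that model's own inputs. This removes the interpolation and the smooth cutoff, and also improves the uniform bound.

We do not claim that the exponent $1/(2d-2)$ is optimal. The recursion allows the worst amplification in every tree at once, and we leave open whether Assumption~\ref{ass:regular} implies an exponent independent of $d$.

\section*{Appendix: Proofs}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\theHsubsection}{A.\arabic{subsection}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
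\renewcommand{\theHequation}{A.\arabic{equation}}

\subsection{Proofs for the joint return law}
\label{app:vine}

The date and history are fixed throughout this subsection.

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Let $u$ be a point at which all auxiliary inputs lie in $[2\tau,1-2\tau]$. We show, tree by tree, that every input satisfies
\begin{equation}
|\widehat u_{i\mid D}-u^\circ_{i\mid D}|\le r_{i\mid D}.
\label{eq:induction}
\end{equation}
In the first tree both sides vanish. Suppose that Equation~\eqref{eq:induction} holds for the two inputs of an edge $e=(i,j;D)$. By hypothesis $r_{i\mid D},r_{j\mid D}\le\tau$, so the inputs of $e$ lie in $[\tau,1-\tau]$ in both models. By the mean value theorem, applied to the parameter and to each input in turn, the values of any $f\in\mathcal F_e$ in the two models differ by at most
\[
L_e(\tau)\bigl[\eps_e+r_{i\mid D}+r_{j\mid D}\bigr]=r_e.
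\]
For $f=h_e^{\rightarrow}$ and $f=h_e^{\leftarrow}$, this is Equation~\eqref{eq:induction} for the outputs of $e$, which completes the induction. Taking $f=\log c_e$ and summing over the edges gives $|Z(u)|\le S(\tau)$.

Hence $|Z|>S(\tau)$ forces one of the $d(d-1)$ auxiliary inputs out of $[2\tau,1-2\tau]$. Each of them is uniform under $\mu^\circ$, so $\mu^\circ(|Z|>S(\tau))\le4d^2\tau$. Exchanging the two models changes neither $|Z|$ nor any $r_e$, and gives the bound for $\widehat\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The distance bounds.}
Write $h$ for the Hellinger distance between the two kernels. Substituting $u_i=\widehat F_i(g_i)$ in Equation~\eqref{eq:kernels}, and using $1/\cosh y\ge e^{-y^2/2}\ge1-y^2/2$, we get
\begin{equation}
h^2=\int\Bigl(1-\frac1{\cosh(Z/2)}\Bigr)(c^\circ+\widehat c)\,du
\le\int\min\Bigl\{1,\frac{Z^2}8\Bigr\}\,d(\mu^\circ+\widehat\mu).
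\label{eq:hellinger}
\end{equation}
Fix $0<\tau<1/4$. If the hypothesis of Lemma~\ref{lem:tail} holds, splitting the last integral at $|Z|=S(\tau)$ gives
\[
h^2\le\frac{S(\tau)^2}4+8d^2\tau.
\]
If it fails, then $\Delta_t(H;\tau)>8$ by Equation~\eqref{eq:budget}, while $h\le\sqrt2$. In both cases $2h\le\Delta_t(H;\tau)+8d\sqrt\tau$. Taking the infimum over $\tau$ and using Equation~\eqref{eq:standard} proves Equation~\eqref{eq:main}.

\emph{The size of the budget.}
Put $x=2A/\tau>8$. Every $e\in\mathcal E_k$ has $r_e\le\frac47\eps(x^k-1)$. This follows by induction from Equation~\eqref{eq:recursion}, because
\[
\frac x2\Bigl[\eps+\frac87\eps(x^{k-1}-1)\Bigr]=\frac47\eps\Bigl(x^k-\frac x8\Bigr).
\]
Since tree $d-m$ has $m$ edges and $8/\tau\le4x$,
\begin{equation}
\begin{aligned}
S(\tau)&\le\frac47\,\eps x^{d-1}\sum_{m\ge1}m8^{1-m}\le\eps x^{d-1},\\
\Delta_t(H;\tau)-S(\tau)&\le\frac{16}7\,\eps x^{d-1}\sum_{m\ge2}m8^{2-m}\le6\eps x^{d-1},
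\end{aligned}
\label{eq:sums}
\end{equation}
the two series being $64/49$ and $120/49$. Adding these gives the first bound in Equation~\eqref{eq:uniform}. If $\eps=0$, then $\Delta_t(H)=0$. Otherwise let $\tau\uparrow\frac14\eps^{2/(2d-1)}$ and use $4d\le8^{d-1}$ to obtain
\[
\Delta_t(H)\le\bigl[7(8A)^{d-1}+4d\bigr]\eps^{1/(2d-1)}\le C_d\,\eps^{1/(2d-1)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
We may assume $\eps>0$. Let $\beta=1/(d-1)$. Given $0<z\le3$, choose $\tau=2A(\eps/z)^\beta$, so that $x=2A/\tau$ satisfies $\eps x^{d-1}=z$. If $\tau<1/4$, then $S(\tau)\le z$ by Equation~\eqref{eq:sums}, and every edge of the first $d-2$ trees has $r_e\le\frac47\eps x^{d-2}=2z\tau/(7A)\le\tau$. Lemma~\ref{lem:tail} gives
\[
(\mu^\circ+\widehat\mu)(|Z|>z)\le8d^2\tau=16Ad^2(\eps/z)^\beta.
\]
This also holds if $\tau\ge1/4$, since the left side is at most $2$. By Equation~\eqref{eq:hellinger},
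\[
h^2\le\int_0^1(\mu^\circ+\widehat\mu)\bigl(|Z|>\sqrt{8y}\bigr)\,dy
\le16Ad^2\eps^\beta\int_0^1(8y)^{-\beta/2}\,dy.
\]
As $\beta\le1$, Jensen's inequality bounds the last integral by $\bigl(\int_0^1(8y)^{-1/2}dy\bigr)^\beta=2^{-\beta/2}\le1$.
\end{proof}

\subsection{Proofs for portfolio values and policy performance}
\label{app:value}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
We use the decomposition of \citet{GY}, with an explicit formula for the risk charge in place of their restriction of the CVaR threshold to an interval. By Theorem~\ref{thm:main} or Corollary~\ref{cor:rate}, $h(q_t^\circ,\widehat q_t)\le\delta/2$ at every history. Put $\omega=\zeta+\delta$. Equation~\eqref{eq:standard} and the triangle inequality give $\|q_t-\widehat q_t\|_\TV\le\omega/2$ at every history.

\emph{Path laws.}
Let $\mathbb P_t$, $\mathbb P_t^\circ$ and $\widehat{\mathbb P}_t$ be the laws of $H_t$ under the three families of kernels. The chain rule for relative entropy gives $\KL(\mathbb P_t\Vert\mathbb P_t^\circ)\le t\zeta^2/2$. Each one-period affinity $\int\sqrt{q_n^\circ\widehat q_n}\,dg$ is at least $(1-\delta^2/8)_+$. Integrating out the returns from last to first therefore gives, for $t\ge1$,
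\[
1-\tfrac12h(\mathbb P_t^\circ,\widehat{\mathbb P}_t)^2
=\int\prod_{n<t}\sqrt{q_n^\circ\widehat q_n}\;dg_1\cdots dg_t
\ge(1-\delta^2/8)_+^t\ge1-t\delta^2/8.
\]
Thus $h(\mathbb P_t^\circ,\widehat{\mathbb P}_t)\le\sqrt t\,\delta/2$. By Equation~\eqref{eq:standard} and the triangle inequality,
\begin{equation}
\|\mathbb P_t-\widehat{\mathbb P}_t\|_\TV\le\frac{\sqrt t}2\,\omega,
\qquad
h(\mathbb P_t,\widehat{\mathbb P}_t)\le\sqrt{t/2}\;\omega,
\qquad 0\le t\le T.
\label{eq:paths}
\end{equation}

\emph{Risk charges.}
Fix a reachable state $s$ and a feasible allocation $a$. Let $F$ be the distribution function of $Y=K_t(s,a,\cdot)-\underline k$ under $q_t(\cdot\mid H)$. Then $Y\ge0$, and its mean is at most $B-\underline k$. Substitute $v=1-\underline k-w$ in Equation~\eqref{eq:cvar}. Since $(w-Y)_+$ has mean $\int_0^wF(y)\,dy$, and $1-F/p$ is nonincreasing and equals one on $(-\infty,0)$,
\[
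1-\underline k-\mathcal C_t(s,a)
=\max_{w\in\mathbb R}\int_0^w\Bigl(1-\frac{F(y)}p\Bigr)dy
=\int_0^\infty\Bigl(1-\frac{F(y)}p\Bigr)_+dy.
\]
The last integrand is at most $1-F(y)$. By Markov's inequality, it vanishes for $y>(B-\underline k)/\alpha$. The same holds in the fitted model, whose distribution function differs from $F$ by at most $\omega/2$. Both charges are therefore measurable in $(s,a)$ and satisfy
\begin{equation}
\mathcal C_t,\widehat{\mathcal C}_t\in[1-B,\,1-\underline k],
\qquad
|\mathcal C_t-\widehat{\mathcal C}_t|\le\frac{B-\underline k}{2\alpha p}\,\omega.
\label{eq:charges}
\end{equation}

\emph{Policy values.}
Fix $\pi\in\Pi$. Its state and allocation at date $t$ are the same measurable functions of $H_t$ in both models. Evaluating the charges along this policy, Equations~\eqref{eq:paths} and~\eqref{eq:charges} give
\[
|\mathbb E\,\mathcal C_t-\widehat{\mathbb E}\,\widehat{\mathcal C}_t|
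\le\mathbb E|\mathcal C_t-\widehat{\mathcal C}_t|+(B-\underline k)\|\mathbb P_t-\widehat{\mathbb P}_t\|_\TV
\le\frac{B-\underline k}2\Bigl(\frac1{\alpha p}+\sqrt t\Bigr)\omega.
\]
Let $f=U(X_T^\pi)$, and let $\rho,\sigma$ be densities of $\mathbb P_T,\widehat{\mathbb P}_T$ with respect to a common measure. Cauchy--Schwarz and Equations~\eqref{eq:moment} and~\eqref{eq:paths} give
\[
|\mathbb Ef-\widehat{\mathbb E}f|
\le\|f(\sqrt\rho+\sqrt\sigma)\|_2\,\|\sqrt\rho-\sqrt\sigma\|_2
\le2\sqrt{M_T}\,h(\mathbb P_T,\widehat{\mathbb P}_T)\le\sqrt{2TM_T}\;\omega.
\]
Inserting these bounds in Equation~\eqref{eq:objective} and using $\sum_{t<T}\sqrt t\le\frac23T^{3/2}$ yields $|J(\pi)-\widehat J(\pi)|\le\mathcal K_T\omega$. Both criteria are bounded on $\Pi$, by Equations~\eqref{eq:moment} and~\eqref{eq:charges}. Their suprema are therefore finite and differ by at most $\sup_\Pi|J-\widehat J|$.
\end{proof}

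\begin{proof}[Proof of Corollary~\ref{cor:transfer}]
Two applications of Theorem~\ref{thm:value} give
\[
J(\widehat\pi)\le V^\Pi\le\widehat V^\Pi+\mathcal K_T(\zeta+\delta)
\le\widehat J(\widehat\pi)+\eta+\mathcal K_T(\zeta+\delta)
\le J(\widehat\pi)+\eta+2\mathcal K_T(\zeta+\delta).
\]
For the simulated criterion,
\[
\widehat V^\Pi\le\sup_\Pi J_{\rm sim}+E_{\rm sim}
\le J_{\rm sim}(\widehat\pi)+\eta_{\rm opt}+E_{\rm sim}
\le\widehat J(\widehat\pi)+\eta_{\rm opt}+2E_{\rm sim}.\qedhere
\]
\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem[Aas et~al.(2009)]{Aas}
Aas, K., C. Czado, A. Frigessi and H. Bakken. 2009. ``Pair-copula constructions of multiple dependence.'' \emph{Insurance: Mathematics and Economics} 44: 182--198.

\bibitem[Bedford and Cooke(2001)]{BC01}
Bedford, T., and R. M. Cooke. 2001. ``Probability density decomposition for conditionally dependent random variables modeled by vines.'' \emph{Annals of Mathematics and Artificial Intelligence} 32: 245--268.

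\bibitem[Bedford and Cooke(2002)]{BC02}
Bedford, T., and R. M. Cooke. 2002. ``Vines---a new graphical model for dependent random variables.'' \emph{Annals of Statistics} 30: 1031--1068.

\bibitem[Czado(2019)]{Czado}
Czado, C. 2019. \emph{Analyzing Dependent Data with Vine Copulas}, Chapter~5. Springer.

\bibitem[F\"ollmer and Schied(2016)]{FS}
F\"ollmer, H., and A. Schied. 2016. \emph{Stochastic Finance: An Introduction in Discrete Time}. 4th ed. De Gruyter.

\bibitem[Gauss and Nagler(2025)]{GN}
Gauss, J., and T. Nagler. 2025. ``Properties of stepwise parameter estimation in high-dimensional vine copulas.'' arXiv:2511.17291.

\bibitem[Gelissen and Yuan(2026)]{GY}
Gelissen, G. M. J., and F. Yuan. 2026. ``Data-driven dynamic portfolio selection with vine copula simulation and reinforcement learning.'' arXiv:2610.20037.

\bibitem[Joe(1996)]{Joe}
Joe, H. 1996. ``Families of $m$-variate distributions with given margins and $m(m-1)/2$ bivariate dependence parameters.'' In \emph{Distributions with Fixed Marginals and Related Topics}, 120--141. Institute of Mathematical Statistics.

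\bibitem[Kasiviswanathan and Smith(2014)]{KS}
Kasiviswanathan, S. P., and A. Smith. 2014. ``On the `semantics' of differential privacy: a Bayesian formulation.'' \emph{Journal of Privacy and Confidentiality} 6 (1): 1--16.

\bibitem[Le~Cam(1986)]{LeCam}
Le Cam, L. 1986. \emph{Asymptotic Methods in Statistical Decision Theory}. Springer.

\bibitem[Nagler and Czado(2016)]{NC}
Nagler, T., and C. Czado. 2016. ``Evading the curse of dimensionality in nonparametric density estimation with simplified vine copulas.'' \emph{Journal of Multivariate Analysis} 151: 69--89.

\bibitem[Rockafellar and Uryasev(2002)]{RU}
Rockafellar, R. T., and S. Uryasev. 2002. ``Conditional value-at-risk for general loss distributions.'' \emph{Journal of Banking and Finance} 26: 1443--1471.

\bibitem[Tsybakov(2009)]{Tsybakov}
Tsybakov, A. B. 2009. \emph{Introduction to Nonparametric Estimation}. Springer.

\end{thebibliography}
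}

\end{document}
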